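# Exact Stability Conditions for Joint Uplink and Downlink Scheduling in Distributed Networked Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when $N$ linear plants can be mean-square stabilized if their uplinks and downlinks share $M$ frequencies with link-dependent losses. Transmissions are acknowledged, and schedules may depend on the network history but not on packet contents. Pang et al. gave a sufficient condition and proved it necessary in the absence of spatial diversity. For real-valued packets and memoryless losses, we prove that stabilization is possible if and only if, for each link of each unstable plant, the squared spectral radius of the plant times the smallest loss probability of the link is below one. The result extends to irreducible finite-state Markov fading with a known current or previous state. A stationary priority rule that uses one frequency per slot attains the whole region. We then obtain the exact condition for packets of finite length, when the initial states have all moments and the coding and control laws are designed together with the schedule. This condition couples the plants. For memoryless independent losses, it has a closed form when there is no spatial diversity and all packets have the same length, and it is coNP-hard to decide in general.

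## I. Introduction

Wireless links allow a factory to place and move its sensors and actuators freely, but many feedback loops must then share a few unreliable frequency channels. In a fully distributed wireless networked control system (WNCS), every loop uses the network twice, from sensor to controller and from controller to actuator. Before a scheduler is optimized or learned, one should know whether any scheduler can keep the plants stable.

This question has mostly been studied for remote estimation, where only uplinks are present. Wu et al. [2] allowed sensor-dependent loss probabilities. They noted a necessary condition for each sensor and proved a stronger sufficient condition by grouping the sensors. Leong et al. [3] gave a sufficient condition for Markov channels. Liu et al. [4], [5] found necessary and sufficient conditions for Markov and semi-Markov channels whose statistics are the same for all sensors.

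Pang et al. [1] introduced the joint uplink and downlink problem with spatial diversity, in which the loss probability depends on both the frequency and the link. Their Theorem 1 gives the sufficient condition

$$\kappa\triangleq\min_{(\mathcal F_1,\dots,\mathcal F_M)}\ \max_{m:\mathcal F_m\ne\emptyset}\rho_m^{\max}\,\bar\xi_m^{\max}<1 .$$

The minimum is over partitions of the unstable plants. Here $\rho_m^{\max}$ is the largest squared spectral radius in $\mathcal F_m$, and $\bar\xi_m^{\max}$ is the largest loss probability of the links of $\mathcal F_m$ on frequency $m$. Necessity is proved there only without spatial diversity.

These works let a packet carry a real vector. Finite data rates have been studied mainly for one plant with a dedicated link, by Nair and Evans [6] for a fixed rate and by Minero et al. [7], [8] for random rates. Sahai and Mitter [9] and Xu et al. [10] showed the benefit of sharing such a link adaptively among the unstable modes. In queueing theory, schedulers that optimize the tail of the largest delay or backlog are known for single-hop networks [11], [12] and for some multi-hop networks [13], [14]. Our proofs use ideas from both lines of work, and we credit them where they are used.

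In this paper, we replace the condition of [1] by an exact one and extend it to fading channels and finite packets. Throughout, transmissions are acknowledged and the schedule does not depend on packet contents. The contributions are the following.

- For real-valued packets, we prove a necessary and sufficient condition that tests each link separately (Theorem 1). It covers the model of [1] with arbitrary spatial diversity, and also link-dependent Markov fading with a known state. Sufficiency uses the estimator and controller of [1] with an explicit stationary deterministic policy. Necessity holds for all causal coding and control laws and includes the boundary.
- For arbitrary packet lengths, we prove a necessary and sufficient condition in which the plants no longer separate (Theorem 2). Here sufficiency assumes that the initial states have all moments, and it uses a decoder at each actuator.
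- For memoryless independent losses, we reduce the second condition to explicit inequalities when there is no spatial diversity and the packet length is common. We prove that it is coNP-hard to decide with spatial diversity (Propositions 1 and 2).

*Notations:* $\rho(\cdot)$ is the spectral radius and $\mathbf 1$ is the all-ones vector. Inequalities and minima between vectors or matrices are entrywise. $C$ denotes a constant that does not depend on time and may change between lines. We set $0\cdot\infty=0$ and $4^{-\infty}=0$.

## II. Distributed WNCS with Link-Dependent Channels

We follow the model of [1] and generalize its channel. The plant index is omitted when only one plant is discussed.

### A. Plants and Smart Sensors

Plant $i\in\{1,\dots,N\}$ obeys

$$\mathbf x_{i,k+1}=\mathbf A_i\mathbf x_{i,k}+\mathbf B_i\mathbf u_{i,k}+\mathbf w_{i,k},\qquad \mathbf y_{i,k}=\mathbf C_i\mathbf x_{i,k}+\mathbf v_{i,k}.\tag{1}$$

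The noises are i.i.d. zero-mean Gaussian, and $(\mathbf A_i,\mathbf Q_i^w)$ is controllable, where $\mathbf Q_i^w$ is the covariance of $\mathbf w_{i,k}$. We call the initial state and the noises of a plant its *primitives*. All primitives are mutually independent. There is a deadbeat gain $\tilde{\mathbf K}_i$, so that $\mathbf\Phi_i\triangleq\mathbf A_i+\mathbf B_i\tilde{\mathbf K}_i$ satisfies $\mathbf\Phi_i^{v_i}=\mathbf 0$. The set of unstable plants, $\bar{\mathcal F}\triangleq\{i:\rho(\mathbf A_i)\ge1\}$, is assumed nonempty.

Each sensor knows the past inputs of its plant and runs the stationary Kalman filter

$$\mathbf x^s_k=\mathbf x^s_{k|k-1}+\hat{\mathbf K}(\mathbf y_k-\mathbf C\mathbf x^s_{k|k-1}),\qquad \mathbf x^s_{k+1|k}=\mathbf A\mathbf x^s_k+\mathbf B\mathbf u_k,$$

with $\mathbf x^s_{0|-1}=\mathbf 0$. The filter is stable, that is, $\mathbf Z\triangleq(\mathbf I-\hat{\mathbf K}\mathbf C)\mathbf A$ has $\rho(\mathbf Z)<1$. Its error $\mathbf e^s_k\triangleq\mathbf x_k-\mathbf x^s_k$ satisfies

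$$\mathbf e^s_k=\mathbf Z\mathbf e^s_{k-1}+(\mathbf I-\hat{\mathbf K}\mathbf C)\mathbf w_{k-1}-\hat{\mathbf K}\mathbf v_k.\tag{2}$$

Hence $\mathbf e_k^s$ depends only on the primitives, and it is bounded in $L^p$ whenever $\mathbf x_0\in L^p$.

### B. Remote Estimation and Control

Let $\beta_k,\gamma_k\in\{0,1\}$ indicate delivery on the uplink and on the downlink in slot $k$. Starting from $\hat{\mathbf x}_0=\mathbf 0$, the controller computes

$$\hat{\mathbf x}_{k+1}=\mathbf A\big(\beta_k\mathbf x^s_k+(1-\beta_k)\hat{\mathbf x}_k\big)+\mathbf B\mathbf u_k.\tag{3}$$

A downlink packet contains the commands $\tilde{\mathbf K}\mathbf\Phi^j\hat{\mathbf x}_k$, $0\le j<v$. The actuator applies the most recently received commands in order, followed by zeros. Since $\mathbf\Phi^v=\mathbf 0$, this means

$$\mathbf u_k=\tilde{\mathbf K}\check{\mathbf x}_k,\qquad \check{\mathbf x}_k=\gamma_k\hat{\mathbf x}_k+(1-\gamma_k)\mathbf\Phi\check{\mathbf x}_{k-1},\qquad\check{\mathbf x}_{-1}=\mathbf 0.\tag{4}$$

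We call (3)–(4) the *reference scheme*. Any input of the form $\mathbf u_k=\tilde{\mathbf K}\check{\mathbf x}_k$ gives

$$\mathbf x_{k+1}=\mathbf\Phi\mathbf x_k-\mathbf B\tilde{\mathbf K}(\mathbf x_k-\check{\mathbf x}_k)+\mathbf w_k,\tag{5}$$

so $\mathbf x_k$ is bounded in $L^2$ whenever $\mathbf x_0\in L^2$ and $\mathbf x_k-\check{\mathbf x}_k$ is bounded in $L^2$.

Let $\tau_k$ and $\delta_k$ be the ages, at the start of slot $k$, of the newest sensor information at the controller and at the actuator. We set $\tau_0=\delta_0=1$ and

$$\tau_{k+1}=(1-\beta_k)\tau_k+1,\qquad\delta_{k+1}=\gamma_k\tau_k+(1-\gamma_k)\delta_k+1.\tag{6}$$

Thus $\tau_k\le\delta_k$. Both ages are functions of the state used in [1], in whose notation $\tau=\tau^0$ and $\delta=\eta^0+\tau^1$.

Put $\mathbf e^s_{-1}=\mathbf 0$ and $\mathbf w_{-1}=\mathbf x_0$. Induction on $k$ gives

$$\mathbf x_k-\check{\mathbf x}_k=\mathbf A^{\Delta}\mathbf e^s_{k-\Delta}+\sum_{j=1}^{\Delta}\mathbf A^{j-1}\mathbf w_{k-j},\qquad\Delta=\delta_{k+1}-1\le\delta_k.\tag{7}$$

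Indeed, $\mathbf x_k-\hat{\mathbf x}_k$ has this form with $\Delta=\tau_k$, and $\check{\mathbf x}_k=\mathbf A\check{\mathbf x}_{k-1}+\mathbf B\mathbf u_{k-1}$ when $\gamma_k=0$.

### C. Channels and Scheduler

The uplink and downlink of plant $i$ are labeled $\ell=i$ and $\ell=-i$. An action $\mathbf a_k=(a_{1,k},\dots,a_{M,k})\in\mathcal A$ gives each frequency to one link or leaves it idle ($a_{m,k}=0$). No link receives two frequencies.

Let $\zeta_{m,\ell,k}\in\{0,1\}$ indicate whether link $\ell$ would succeed on frequency $m$ in slot $k$. Before that slot, the scheduler knows a channel state $c_k$ in a finite set $\mathcal C$. Given the past of the channel, the pair $(\boldsymbol\zeta_k,c_{k+1})$ has a fixed law that depends only on $c_k$. The chain $\{c_k\}$ is irreducible, and the channel is independent of the primitives. One may take $c_k$ to be the current fading state or the previous one.

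The *memoryless channel* of [1] is the case $|\mathcal C|=1$ with independent indicators. We then write $\xi_{m,\ell}\triangleq\mathbb P[\zeta_{m,\ell,k}=1]$ and $\bar\xi_{m,\ell}\triangleq1-\xi_{m,\ell}$.

The *network history* $\mathcal H_k$ consists of $c_0,\dots,c_k$, the actions and acknowledgments before slot $k$, and an independent random seed. A *policy* chooses $\mathbf a_k$ as a function of $\mathcal H_k$. This includes every policy considered in [1]. Under any policy, the whole network history $\mathcal H_\infty$ is independent of the primitives.

### D. Packet Lengths and General Schemes

A packet of link $\ell$ on frequency $m$ carries $b_{m,\ell}\in\mathbb N\cup\{\infty\}$ bits, where $\infty$ means a real vector. The amount delivered on link $\ell$ in slot $k$ is

$$r_{\ell,k}\triangleq\sum_{m:\,a_{m,k}=\ell}b_{m,\ell}\,\zeta_{m,\ell,k}.\tag{8}$$

In a general *scheme*, all nodes know $\mathcal H_k$ and may apply arbitrary measurable maps as follows. Sensor $i$ forms its packet from $\mathbf y_{i,0},\dots,\mathbf y_{i,k}$ and its past inputs. The controller forms downlink packets from all uplink packets received before slot $k$. Actuator $i$ forms $\mathbf u_{i,k}$ from the packets it has received up to and including slot $k$. The reference scheme is one such scheme when all $b_{m,\ell}=\infty$.

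## III. Stability Condition for Real-Valued Packets

We use the stability notion of [1].

**Assumption 1.** $\mathbb E\|\mathbf x_{i,0}\|^2<\infty$ for all $i$.

**Definition 1.** The WNCS is mean-square stable if

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E\|\mathbf x_{i,k}\|^2<\infty\quad\text{for all }i.\tag{9}$$

For a link $\ell$ and a frequency selection $\sigma:\mathcal C\to\{1,\dots,M\}$, define the failure matrix

$$[\mathbf F_{\ell,\sigma}]_{c,c'}\triangleq\mathbb P[\zeta_{\sigma(c),\ell,k}=0,\ c_{k+1}=c'\mid c_k=c].$$

Let $\lambda_\ell\triangleq\min_\sigma\rho(\mathbf F_{\ell,\sigma})$, let $\sigma_\ell$ attain this minimum, and put

$$\kappa^\star\triangleq\max_{i\in\bar{\mathcal F}}\ \rho^2(\mathbf A_i)\max\{\lambda_i,\lambda_{-i}\}.\tag{10}$$

When $\kappa^\star<1$, fix weights $\omega_i>1$, $i\in\bar{\mathcal F}$, with $\omega_i\ge\rho^2(\mathbf A_i)$ and $\omega_i\lambda_{\pm i}<1$. If $\rho(\mathbf A_i)>1$, one can simply take $\omega_i=\rho^2(\mathbf A_i)$.

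**Priority rule.** The *leader* $i_k$ is the smallest index in $\bar{\mathcal F}$ that maximizes $\omega_i^{\delta_{i,k}}$. Its *pending link* $\ell_k$ is its uplink if $\tau_{i_k,k}=\delta_{i_k,k}$, and its downlink otherwise. Link $\ell_k$ receives frequency $\sigma_{\ell_k}(c_k)$.

The rule combines the alternation of uplink and downlink in [1] with an age version of the largest-weighted-delay-first discipline [11].

**Theorem 1 (Stabilizability).** *Let all packets be real-valued and let Assumption 1 hold.*

*(a) If $\kappa^\star<1$, the reference scheme gives $\sup_k\mathbb E\|\mathbf x_{i,k}\|^2<\infty$ for all $i$ under every policy that obeys the priority rule, however it uses the other $M-1$ frequencies. In particular, a stationary deterministic stabilizing policy exists.*

*(b) If $\kappa^\star\ge1$, no policy and no scheme achieve (9).*

*For the memoryless channel, the WNCS is therefore stabilizable if and only if*

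$$\rho^2(\mathbf A_i)\,\max\Big\{\min_m\bar\xi_{m,i},\ \min_m\bar\xi_{m,-i}\Big\}<1\quad\text{for all }i\in\bar{\mathcal F}.\tag{11}$$

*Proof.* Part (b) is proved at the end of Section IV-A. We prove (a) in three steps.

Raising all weights to a common power slightly above one does not change the rule. We may therefore assume $\omega_i>\rho^2(\mathbf A_i)$. Let $\bar\omega\triangleq\max_i\omega_i$ and $V_k\triangleq\max_{i\in\bar{\mathcal F}}\omega_i^{\delta_{i,k}}$. Since $\delta_{i,k+1}\le\delta_{i,k}+1$,

$$V_{k+1}\le\omega_{i_{k+1}}V_k.\tag{12}$$

Thus $V_k$ grows only at the rate of the plant being served.

*1) Runs of failures.* Choose $\kappa_1<1$ above all the products $\omega_i\lambda_{\pm i}$. For each link of an unstable plant, set

$$h_\ell\triangleq\sum_{t\ge0}\big(\omega_{|\ell|}\mathbf F_{\ell,\sigma_\ell}/\kappa_1\big)^t\mathbf 1.$$

Then $\mathbf 1\le h_\ell\le\bar h\mathbf 1$ for some $\bar h<\infty$, and $\omega_{|\ell|}\mathbf F_{\ell,\sigma_\ell}h_\ell\le\kappa_1h_\ell$.

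Put $\chi_k=0$ if link $\ell_k$ fails in slot $k$ and $\ell_{k+1}=\ell_k$, and put $\chi_k=1$ otherwise. Choose $\varepsilon\in(0,1)$ with $\kappa_2\triangleq\kappa_1+\varepsilon\bar\omega\bar h<1$. Splitting according to $\chi_k$ gives

$$\mathbb E\big[\omega_{i_k}\varepsilon^{\chi_k}h_{\ell_{k+1}}(c_{k+1})\mid\mathcal H_k\big]\le\kappa_1h_{\ell_k}(c_k)+\varepsilon\bar\omega\bar h\le\kappa_2h_{\ell_k}(c_k).$$

By iteration, for all $t$ and $T$,

$$\mathbb E\Big[\prod_{k=t}^{t+T-1}\omega_{i_k}\varepsilon^{\chi_k}\ \Big|\ \mathcal H_t\Big]\le\bar h\kappa_2^T.\tag{13}$$

*2) Counting the runs.* Fix the frame $t\le k\le t+T$. For each unstable plant, consider the time stamps $s=k-\tau_k$ and $s'=k-\delta_k$. An uplink success in slot $k$ sets $s$ to $k$. A downlink success sets $s'$ to the value that $s$ had at the start of the slot. Define the *stage* of the plant as follows.

| Stage | 0 | 1 | 2 | 3 |
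|---|---|---|---|---|
| Time stamps | $s'<s<t$ | $s'=s<t$ | $s'<t\le s$ | $t\le s'$ |

The stage never decreases. Below stage 3, the update rules give three facts. The stage determines which link is pending when the plant leads. A success of that link raises the stage. The stamp $s'$ stays constant as long as the stage does.

Suppose the leader is in stage 3 at some time $k$ of the frame. Then $V_k\le\bar\omega^{k-t}$, so $V_{t+T}\le\bar\omega^T$.

Suppose instead that this never happens. The frame splits into at most $3N+1$ intervals on which all stages are constant. On each interval, $\delta_{i,k}\log\omega_i$ is affine in $k$ for every plant below stage 3, and the leader is the first maximizer of these affine functions. The times at which a given plant leads therefore form a subinterval.

The frame thus splits into at most $J\triangleq N(3N+1)$ pieces with constant leader and constant stages. If $k$ and $k+1$ lie in one piece, then $\chi_k=0$. Hence $\sum_{k=t}^{t+T-1}\chi_k\le J$, and (12) gives

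$$V_{t+T}\le\bar\omega\,\varepsilon^{-J}\,V_t\prod_{k=t}^{t+T-1}\omega_{i_k}\varepsilon^{\chi_k}.$$

Combining the two cases with (13), we obtain

$$\mathbb E[V_{t+T}\mid\mathcal H_t]\le\bar\omega\varepsilon^{-J}\bar h\kappa_2^T\,V_t+\bar\omega^T.$$

Since $J$ does not depend on $T$, the coefficient of $V_t$ is below one for large $T$. Together with (12), this yields $\sup_k\mathbb EV_k<\infty$.

*3) From ages to states.* For $i\in\bar{\mathcal F}$ we have $\|\mathbf A_i^j\|\le C\omega_i^{j/2}$ and $\omega_i>1$. By (7), Minkowski's inequality and the independence of $\mathcal H_\infty$ from the primitives,

$$\mathbb E\big[\|\mathbf x_{i,k}-\check{\mathbf x}_{i,k}\|^2\mid\mathcal H_\infty\big]\le C\omega_i^{\delta_{i,k}}\le CV_k.$$

For $i\notin\bar{\mathcal F}$, the same expectation is bounded by a constant. Now (5) completes the proof. ∎

**Example 1.** Let $N=2$, $M=1$ and $0<\varepsilon\le1/4$. Plant 1 has $\rho^2(\mathbf A_1)=1/(2\varepsilon)$ and loss probability $\varepsilon$ on both links. Plant 2 has $\rho^2(\mathbf A_2)=2$ and loss probability $1/4$ on both links. Then $\kappa^\star=1/2$, so the system is stabilizable, while $\kappa=1/(8\varepsilon)$ can be arbitrarily large. In the other direction, the second system of [1, Example 1], which the theorem there leaves undecided, has $\kappa^\star=1.2$ and cannot be stabilized.

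**Remark 1.** We always have $\kappa^\star\le\kappa$, with equality in the absence of spatial diversity. Theorem 1 therefore contains both parts of [1, Theorem 1]. It also replaces the search over partitions by $O(NM)$ comparisons. If the fading statistics are the same for all links, (10) takes the form $\rho_{\max}^2\lambda<1$ known for remote estimation [4], [5].

**Remark 2.** The priority rule is compatible with the reduced action space of [1], in which each plant alternates between uplink and downlink. That reduction therefore loses no stabilizable system. Moreover, a learned policy can allocate the other $M-1$ frequencies without endangering stability.

## IV. Stability Condition for Finite-Length Packets

With finite packets, one success no longer resets the uncertainty about a plant. The condition must then account for all unstable modes and both hops together.

Group the eigenvalues of $\mathbf A_i$ that have modulus at least one according to their modulus, and let $\mathcal G_i$ be the set of groups. Group $g$ has modulus $2^{\alpha_g}$ and total algebraic multiplicity $d_g$. Let $\mathcal I\triangleq\{(\ell,g):g\in\mathcal G_{|\ell|}\}$, and let $\Theta$ be the set of probability vectors on $\mathcal I$. For $\theta\in\Theta$, define

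$$\phi_\ell(\theta)\triangleq\max_{g\in\mathcal G_{|\ell|}}\frac{\theta_{\ell,g}}{d_g},\qquad\psi(\theta,\mathbf r)\triangleq\sum_{(\ell,g)\in\mathcal I}\theta_{\ell,g}\alpha_g-\sum_\ell\phi_\ell(\theta)\,r_\ell,\tag{14}$$

with $\phi_\ell=0$ for the links of stable plants. For a map $\sigma:\mathcal C\to\mathcal A$, define

$$[\mathbf E_{\theta,\sigma}]_{c,c'}\triangleq\mathbb E\big[4^{\psi(\theta,\mathbf r_k)}\,1_{\{c_{k+1}=c'\}}\mid c_k=c,\ \mathbf a_k=\sigma(c)\big],$$

and put $\Lambda(\theta)\triangleq\min_\sigma\rho(\mathbf E_{\theta,\sigma})$.

**Theorem 2 (Stabilizability for arbitrary packet lengths).** *Let $b_{m,\ell}\in\mathbb N\cup\{\infty\}$, let Assumption 1 hold, and consider the condition*

$$\Lambda(\theta)<1\quad\text{for every }\theta\in\Theta.\tag{15}$$

*(a) If (15) fails, no policy and no scheme achieve (9).*

*(b) If (15) holds and the initial states have finite moments of all orders, some policy and some scheme achieve $\sup_k\mathbb E\|\mathbf x_{i,k}\|^2<\infty$ for all $i$. The scheme uses decoders at the actuators. The policy is a stationary deterministic function of the channel state and the bit backlogs.*

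Both proofs use the risk-sensitive Bellman operator [15]

$$(\mathcal T_\theta f)(c)\triangleq\min_{\mathbf a\in\mathcal A}\mathbb E\big[4^{\psi(\theta,\mathbf r_k)}f(c_{k+1})\mid c_k=c,\ \mathbf a_k=\mathbf a\big],\qquad f\ge\mathbf 0.$$

It is monotone, positively homogeneous and continuous in $f$. Also $\mathcal T_\theta f\le\mathbf E_{\theta,\sigma}f$ for every $\sigma$, with equality for some $\sigma$.

### A. Proof of Necessity

Fix a policy and a scheme. We may assume that every $\mathbb E\|\mathbf x_{i,k}\|^2$ is finite, since otherwise (9) fails. The first lemma adapts the entropy-power argument of [6], [7] to either hop and to a possibly singular $\mathbf Q^w$.

**Lemma 1.** *Let $\ell$ be a link of plant $i$, and let $\emptyset\ne S\subseteq\mathcal G_i$. Put $d_S=\sum_{g\in S}d_g$ and $H_S=\sum_{g\in S}d_g\alpha_g$, and define*

$$D^{\ell,S}_0=0,\qquad D^{\ell,S}_{k+1}=4^{(H_S-r_{\ell,k})/d_S}D^{\ell,S}_k+1.$$

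*Then $\mathbb ED_k^{\ell,S}\le C(1+\mathbb E\|\mathbf x_{i,k}\|^2)$.*

*Proof.* Let $n$ be the dimension of the plant, and write $d=d_S$. There is a real $d\times n$ matrix $\mathbf\Pi$ of rank $d$ with $\mathbf\Pi\mathbf A=\mathbf J\mathbf\Pi$, where $\mathbf J$ has the eigenvalues in $S$. In particular, $|\det\mathbf J|=2^{H_S}$.

Enlarging the probability space, write $\mathbf w_t=\sum_{j=0}^{n-1}\mathbf w_t^{(j)}$ for $t\ge0$, with independent $\mathcal N(\mathbf 0,\mathbf Q^w/n)$ terms. Set

$$\mathbf z_k\triangleq\mathbf\Pi\mathbf x_k+\sum_{(t,j):\ t-j<k\le t}\mathbf J^{k-1-t}\mathbf\Pi\mathbf w_t^{(j)}.$$

Then $\mathbb E\|\mathbf z_k-\mathbf\Pi\mathbf x_k\|^2$ is a constant, and substitution in (1) gives

$$\mathbf z_{k+1}=\mathbf J\mathbf z_k+\mathbf\Pi\mathbf B\mathbf u_k+\tilde{\mathbf w}_k,\qquad\tilde{\mathbf w}_k\triangleq\sum_{j=0}^{n-1}\mathbf J^{-j}\mathbf\Pi\mathbf w^{(j)}_{k+j}.$$

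Since $\mathbf J^{-j}\mathbf\Pi=\mathbf J^{1-n}\mathbf\Pi\mathbf A^{n-1-j}$ and $(\mathbf A,\mathbf Q^w)$ is controllable, the Gaussian vector $\tilde{\mathbf w}_k$ is nondegenerate.

Now condition on $\mathcal H_\infty$ and on the primitives of all other plants. This does not change the law of the primitives of plant $i$. Let $\mathcal M_k$ be the packets delivered on link $\ell$ before slot $k$. We need two facts.

First, $\mathbf u_k$ is a function of $\mathcal M_{k+1}$. For the downlink, this is part of the definition of a scheme. For the uplink, it follows by induction on time, because plant $i$ influences the other nodes only through its delivered uplink packets.

Second, $\tilde{\mathbf w}_k$ is independent of $(\mathbf z_k,\mathcal M_{k+1})$. Indeed, this pair involves only the terms $\mathbf w_t^{(j)}$ with $t-j<k$.

Let $\mathsf h$ denote differential entropy in bits, and put

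$$\mathsf N_k\triangleq4^{\mathsf h(\mathbf z_k|\mathcal M_k)/d}\quad(k\ge1),\qquad\nu\triangleq4^{\mathsf h(\tilde{\mathbf w}_0)/d}>0.$$

The second fact gives $\mathsf N_k\ge\nu$. The Gaussian maximum-entropy bound shows that $\mathsf N_k$ is at most $2\pi e/d$ times the conditional second moment of $\mathbf z_k$. In particular, these entropies are almost surely finite.

The entropy power inequality [16] states that $4^{\mathsf h(X+Y)/d}\ge4^{\mathsf h(X)/d}+4^{\mathsf h(Y)/d}$ for independent $X,Y\in\mathbb R^d$. By Jensen's inequality, it remains true with $\mathsf h(X+Y|G)$ and $\mathsf h(X|G)$ when $Y$ is independent of $(X,G)$. Moreover, a packet of $r_{\ell,k}<\infty$ bits lowers conditional entropy by at most $r_{\ell,k}$. The two facts therefore give

$$\mathsf N_{k+1}\ge4^{\mathsf h(\mathbf J\mathbf z_k|\mathcal M_{k+1})/d}+\nu\ge4^{(H_S-r_{\ell,k})/d}\,\mathsf N_k+\nu.$$

For $r_{\ell,k}=\infty$, the resulting inequality is just $\mathsf N_{k+1}\ge\nu$. Hence $\mathsf N_k\ge\nu D_k^{\ell,S}$ for all $k\ge1$. Taking expectations in the maximum-entropy bound proves the lemma. ∎

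*Proof of Theorem 2(a).* Let $\Lambda(\theta)\ge1$. We combine the bounds of Lemma 1 into one process whose growth no schedule can prevent.

Any nonnegative vector $(y_g)$ is a nonnegative combination of the indicators of its nonempty level sets $\{g:y_g>t\}$, $t\ge0$, with coefficients summing to $\max_gy_g$. For each $\ell$, apply this to $y_g=\theta_{\ell,g}/d_g$, and write the coefficient of the set $S$ as $\mu_{\ell,S}/d_S$. Then

$$\sum_{\ell,S}\mu_{\ell,S}=1,\qquad\sum_{\ell,S}\mu_{\ell,S}\frac{H_S-r_\ell}{d_S}=\psi(\theta,\mathbf r).$$

Let $G_k\triangleq\prod(D_k^{\ell,S})^{\mu_{\ell,S}}$, where the product is over $\mu_{\ell,S}>0$. This process is $\mathcal H_k$-measurable. Hölder's inequality gives

$$G_{k+1}\ge4^{\psi(\theta,\mathbf r_k)}G_k+1.\tag{16}$$

The arithmetic-geometric mean inequality and Lemma 1 give

$$\mathbb EG_k\le C\Big(1+\sum_i\mathbb E\|\mathbf x_{i,k}\|^2\Big).\tag{17}$$

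For $\varepsilon>0$, apply Brouwer's fixed-point theorem to the map $f\mapsto(\mathcal T_\theta f+\varepsilon\mathbf 1)/\|\mathcal T_\theta f+\varepsilon\mathbf 1\|_1$ on probability vectors. This gives a strictly positive $f$ and a number $\lambda$ with $\mathcal T_\theta f+\varepsilon\mathbf 1=\lambda f$. Some $\sigma$ then satisfies $\mathbf E_{\theta,\sigma}f\le\lambda f$, so $\lambda\ge\rho(\mathbf E_{\theta,\sigma})\ge1$. Letting $\varepsilon\to0$ along a subsequence, we obtain a probability vector $f$ with $\mathcal T_\theta f\ge f$.

Whatever action the policy takes, (16) now implies

$$\mathbb E[G_{k+1}f(c_{k+1})]\ge\mathbb E[G_kf(c_k)]+\mathbb Ef(c_{k+1}).$$

Thus $\mathbb EG_k\ge\sum_{t=1}^k\mathbb Ef(c_t)$, which tends to infinity by irreducibility. By (17), condition (9) fails. ∎

*Proof of Theorem 1(b).* Take a link $\ell$ of an unstable plant $i$ with $\rho^2(\mathbf A_i)\lambda_\ell\ge1$. Let $\theta$ be the unit mass at $(\ell,g)$, where $g$ is the group of largest modulus. For real-valued packets, $4^{\psi(\theta,\mathbf r)}=\rho^2(\mathbf A_i)1_{\{r_\ell=0\}}$.

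Given $\sigma:\mathcal C\to\mathcal A$, let $\sigma'(c)$ be the frequency that $\sigma(c)$ gives to $\ell$, or any frequency if it gives none. Then $\mathbf E_{\theta,\sigma}\ge\rho^2(\mathbf A_i)\mathbf F_{\ell,\sigma'}$. Hence $\Lambda(\theta)\ge1$, and Theorem 2(a) applies. ∎

### B. Proof of Sufficiency

Following [9], we encode each group of modes into a constant-rate bit stream and queue the bits. The encoder is supplied by the next lemma, a version of the coding theorem of Nair and Evans [6]. We include a proof, which uses a zooming quantizer [17] and a functional of the type introduced in [6].

**Lemma 2.** *Let $\mathbf z_{k+1}=\mathbf J\mathbf z_k+\tilde{\mathbf w}_k$ in $\mathbb R^d$, where $\mathbf z_0$ and the $\tilde{\mathbf w}_k$ are bounded in $L^p$ for every $p<\infty$. Let $\alpha>\log_2\rho(\mathbf J)\ge0$. There are an integer $T$ and a bit stream with two properties. Its first $\lfloor d\alpha k\rfloor$ bits are functions of $\mathbf z_0,\dots,\mathbf z_k$. Its first $\lfloor d\alpha jT\rfloor$ bits determine a vector $\hat{\mathbf z}_j$ with $\sup_j\mathbb E\|\mathbf z_{jT}-\hat{\mathbf z}_j\|^2<\infty$.*

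*Proof.* Use the maximum norm, and put $\Gamma=\|\mathbf J^T\|\ge1$, where $\mathbf J^T$ is the $T$th power. By Gelfand's formula, we can choose $T$ with $\lceil8\Gamma\rceil^d+1\le2^{\lfloor d\alpha T\rfloor}$. At time $jT$, the encoder writes one of $\lceil8\Gamma\rceil^d+1$ symbols into the bit positions $\lfloor d\alpha jT\rfloor+1,\dots,\lfloor d\alpha(j+1)T\rfloor$. This gives the first property.

Start from $\hat{\mathbf z}_0=\mathbf 0$ and $L_0=1$. Put $e_j=\|\mathbf z_{jT}-\hat{\mathbf z}_j\|$ and $W_j=\|\mathbf z_{(j+1)T}-\mathbf J^T\mathbf z_{jT}\|$.

- If $e_j\le L_j$, divide the cube of half-width $L_j$ around $\hat{\mathbf z}_j$ into $\lceil8\Gamma\rceil^d$ equal cubes, and send the index of one that contains $\mathbf z_{jT}$. Let $\hat{\mathbf z}_{j+1}$ be $\mathbf J^T$ times its center, and let $L_{j+1}=\max\{1,L_j/2\}$. Then $e_{j+1}\le\max\{L_j/4,2W_j\}$.
- If $e_j>L_j$, send the remaining symbol. Let $\hat{\mathbf z}_{j+1}=\mathbf J^T\hat{\mathbf z}_j$ and $L_{j+1}=16\Gamma^2L_j$. Then $e_{j+1}\le\max\{2\Gamma e_j,2W_j\}$.

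Put $\eta=32\Gamma^2$, choose $p$ with $2^p\ge\eta$, and define $Y_j\triangleq\max\{L_j,\eta e_j^pL_j^{1-p}\}$. Note that $Y_j\ge e_j$. In the first case,

$$\eta(L_j/4)^pL_{j+1}^{1-p}\le\eta2^{-p}L_j/2\le Y_j/2.$$

In the second case, $L_{j+1}=\eta L_j/2\le Y_j/2$ and

$$\eta(2\Gamma e_j)^pL_{j+1}^{1-p}\le2^{-p}(4\Gamma)^{2-p}Y_j\le Y_j/2.$$

Since $L_{j+1}\ge1$, both cases give $Y_{j+1}\le Y_j/2+1+\eta(2W_j)^p$. Hence $Y_j$ is bounded in $L^2$. ∎

*Proof of Theorem 2(b).* The proof has four steps.

*1) A uniform contraction.* Let $\Lambda^R$ be $\Lambda$ computed with the lengths $\min\{b_{m,\ell},R\}$. It is continuous on $\Theta$ and decreases pointwise to $\Lambda$ as $R\to\infty$. The open sets $\{\Lambda^R<1\}$ increase and cover the compact set $\Theta$. Hence $\max_\Theta\Lambda^R<1$ for some integer $R$, and we use at most $R$ bits of each packet.

Adding a small constant to every $\alpha_g$ multiplies $\Lambda^R$ by a factor close to one. We may therefore assume that all lengths are at most $R$, that $2^{\alpha_g}$ strictly exceeds the modulus of group $g$, and that (15) still holds. The operator $\mathcal T_\theta$ is then also continuous in $\theta$.

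For each $\theta$, there are $\sigma$ and $n$ with $\mathcal T_\theta^n\mathbf 1\le\mathbf E_{\theta,\sigma}^n\mathbf 1<\frac12\mathbf 1$. The bound persists near $\theta$ and for multiples of $n$. By compactness, one $n$ serves for all $\theta$. Put $\lambda=2^{-1/n}$ and

$$h_\theta\triangleq\min_{0\le t<n}\lambda^{-t}\mathcal T_\theta^t\mathbf 1.$$

This vector is strictly positive and continuous in $\theta$. Since $\lambda^{-n}\mathcal T_\theta^n\mathbf 1\le\mathbf 1$, monotonicity gives

$$\mathcal T_\theta h_\theta\le\lambda\min_{1\le t\le n}\lambda^{-t}\mathcal T_\theta^t\mathbf 1\le\lambda h_\theta.\tag{18}$$

*2) The policy.* For each $g\in\mathcal G_i$, sensor $i$ holds a bit stream, specified in Step 4, whose first $\lfloor d_g\alpha_gk\rfloor$ bits are available in slot $k$. The controller relays the bits it has received. A packet carries the oldest waiting bits of one stream and is padded if too few are waiting.

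Let $n_{\ell,g,k}$ be the number of bits of stream $g$ delivered on link $\ell$ before slot $k$. Define the backlog

$$X_{\ell,g,k}\triangleq\alpha_gk-n_{\ell,g,k}/d_g\ge0.$$

Then $\lfloor d_gX_{i,g,k}\rfloor$ bits wait at the sensor, and $d_g(X_{-i,g,k}-X_{i,g,k})$ bits wait at the controller.

Fix a small $\varepsilon>0$ and put $L=R+\varepsilon^{-2}$. Let $U_{i,g,k}=X_{i,g,k}+L$ for uplinks and $U_{-i,g,k}=X_{-i,g,k}$ for downlinks. For $q\in\mathcal I$, define

$$\theta_{q,k}\triangleq\frac{4^{\varepsilon U_{q,k}}}{\sum_{q'}4^{\varepsilon U_{q',k}}},\qquad P_k\triangleq\frac1\varepsilon\log_4\sum_q4^{\varepsilon U_{q,k}}.$$

The policy takes an action that attains the minimum in $(\mathcal T_{\theta_k}h_{\theta_k})(c_k)$. Each scheduled link of an unstable plant serves a stream that attains the maximum in $\phi_\ell(\theta_k)$. Ties are broken in a fixed order. All these choices are functions of $\mathcal H_k$, so the receivers can parse the packets.

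*3) The drift.* Call $q\in\mathcal I$ *short* if fewer than $R$ of its bits are waiting. Suppose that $\max_qU_{q,k}\ge2L$. A short uplink index has $U_{i,g,k}<L+R$. A short downlink index has $U_{-i,g,k}<U_{i,g,k}-L+R$. In both cases the index lies at least $L-R$ below another one, so its weight $\theta_{q,k}$ is at most $4^{-1/\varepsilon}$. This is the purpose of the offset $L$.

The increments $\Delta_q=U_{q,k+1}-U_{q,k}$ lie in $[-K,K]$, where $K=R+\max_g\alpha_g$. A link whose chosen index is not short delivers exactly $r_{\ell,k}$ useful bits. Therefore

$$\sum_q\theta_{q,k}\Delta_q\le\psi(\theta_k,\mathbf r_k)+2NR\,4^{-1/\varepsilon}.$$

Hoeffding's lemma states that $\ln\mathbb Ee^{sY}\le s\mathbb EY+s^2K^2/2$ for $|Y|\le K$. It gives

$$P_{k+1}-P_k=\frac1\varepsilon\log_4\sum_q\theta_{q,k}4^{\varepsilon\Delta_q}\le\sum_q\theta_{q,k}\Delta_q+\varepsilon K^2.$$

Also $\theta_{q,k+1}/\theta_{q,k}\in[4^{-2\varepsilon K},4^{2\varepsilon K}]$, and $\log h_\theta$ is uniformly continuous on $\Theta$. Hence $\Psi_k\triangleq4^{P_k}h_{\theta_k}(c_k)$ satisfies

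$$\Psi_{k+1}\le(1+o(1))\,4^{P_k}\,4^{\psi(\theta_k,\mathbf r_k)}\,h_{\theta_k}(c_{k+1}),$$

where $o(1)$ tends to zero with $\varepsilon$, uniformly over states and outcomes. For small $\varepsilon$, (18) and the choice of action give $\mathbb E[\Psi_{k+1}\mid\mathcal H_k]\le\sqrt\lambda\,\Psi_k$.

If instead $\max_qU_{q,k}<2L$, then $\Psi_{k+1}$ is bounded by a constant. Thus $\mathbb E\Psi_{k+1}\le\sqrt\lambda\,\mathbb E\Psi_k+C$ for all $k$. Since $P_k\ge\max_qX_{q,k}$ and $h_\theta$ is bounded away from zero,

$$\sup_k\mathbb E\,4^{X_{-i,g,k}}<\infty\quad\text{for all }i\in\bar{\mathcal F},\ g\in\mathcal G_i.\tag{19}$$

*4) Coding and control.* Stable plants use zero input. For an unstable plant $i$, let

$$\mathbf m_k=\sum_{t=0}^{k-1}\mathbf A^{k-1-t}\mathbf B\mathbf u_t,\qquad\mathbf p_k=\mathbf x_k^s-\mathbf m_k.$$

The actuator knows $\mathbf m_k$, and the sensor knows $\mathbf p_k$. The filter equations give

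$$\mathbf p_{k+1}=\mathbf A\mathbf p_k+\hat{\mathbf K}\big(\mathbf C(\mathbf A\mathbf e_k^s+\mathbf w_k)+\mathbf v_{k+1}\big).$$

By (2), this process depends only on the primitives, and its initial value and driving noise are bounded in every $L^p$.

Choose real coordinates in which $\mathbf A$ is block diagonal, with one stable block and one block $\mathbf A_g$ per group. Stream $g$ is the stream of Lemma 2 for the component $\mathbf p_{g,k}$, with $d=d_g$ and $\alpha=\alpha_g$.

At time $k$, the actuator can compute $\hat{\mathbf z}_j$ for $j=\lfloor n_{-i,g,k}/(d_g\alpha_gT)\rfloor$. This index satisfies $0\le k-jT\le X_{-i,g,k}/\alpha_g+T$. The actuator sets $\hat{\mathbf p}_{g,k}=\mathbf A_g^{k-jT}\hat{\mathbf z}_j$. The index $j$ is determined by $\mathcal H_\infty$, which is independent of the primitives. Also $\|\mathbf A_g^t\|\le C2^{\alpha_gt}$ with $\alpha_g>0$. Lemma 2 and Minkowski's inequality therefore give

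$$\mathbb E\big[\|\mathbf p_{g,k}-\hat{\mathbf p}_{g,k}\|^2\mid\mathcal H_\infty\big]\le C4^{\alpha_g(k-jT)}\le C4^{X_{-i,g,k}}.$$

The stable component of $\mathbf p_k$ is bounded in $L^2$ and is estimated by zero. Finally, the actuator applies $\mathbf u_k=\tilde{\mathbf K}\check{\mathbf x}_k$ with $\check{\mathbf x}_k=\hat{\mathbf p}_k+\mathbf m_k$. By (19), the error $\mathbf x_k-\check{\mathbf x}_k=\mathbf e_k^s+\mathbf p_k-\hat{\mathbf p}_k$ is bounded in $L^2$. Equation (5) completes the proof. ∎

**Remark 3.** If $\kappa^\star<1$, Theorems 1(a) and 2(a) imply (15) for real-valued packets. By Step 1, some finite packet length is then already enough, provided the initial states have all moments.

## V. Evaluation of the Finite-Length Condition

For the memoryless channel, independence gives

$$\Lambda(\theta)=4^{\sum_{\ell,g}\theta_{\ell,g}\alpha_g}\ \min_{\mathbf a\in\mathcal A}\prod_{m:\,a_m\ne0}\Big(\bar\xi_{m,a_m}+\xi_{m,a_m}4^{-b_{m,a_m}\phi_{a_m}(\theta)}\Big).\tag{20}$$

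For a fixed $\theta$, this is an assignment problem. We now examine the maximization over $\theta$.

### A. Without Spatial Diversity

For a nonempty $S\subseteq\mathcal I$, put $d_S=\sum_{(\ell,g)\in S}d_g$ and $H_S=\sum_{(\ell,g)\in S}d_g\alpha_g$. Let $n_S$ be the number of distinct links in $S$.

**Proposition 1.** *Let the channel be memoryless, with $b_{m,\ell}=b$ and $\xi_{m,\ell}=\xi_m$, where $\xi_1\ge\dots\ge\xi_M$. Then (15) holds if and only if*

$$4^{H_S/d_S}\prod_{m=1}^{\min\{M,n_S\}}\big(1-\xi_m+\xi_m4^{-b/d_S}\big)<1\quad\text{for all nonempty }S\subseteq\mathcal I.\tag{21}$$

*Proof.* Let $\theta^S$ put mass $d_g/d_S$ on each $(\ell,g)\in S$. By (20), the left side of (21) is $\Lambda(\theta^S)$. It is attained by giving the best frequencies to the links in $S$. This proves necessity.

For a general $\theta$, decompose the vector $(\theta_{\ell,g}/d_g)_{(\ell,g)\in\mathcal I}$ into its level sets $S$. This gives a convex combination $\theta=\sum_S\mu_S\theta^S$ for which also $\phi_\ell(\theta)=\sum_S\mu_S\phi_\ell(\theta^S)$. Hence $\psi(\theta,\cdot)=\sum_S\mu_S\psi(\theta^S,\cdot)$.

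Give frequency $m$ to the link with the $m$th largest $\phi_\ell(\theta)$. The links of every level set form an initial segment of this order, so this one action is optimal for all the $\theta^S$ involved. Hölder's inequality then yields $\Lambda(\theta)\le\prod_S\Lambda(\theta^S)^{\mu_S}<1$. ∎

Only the largest $H_S$ matters for each pair $(n_S,d_S)$, so (21) reduces to polynomially many inequalities.

**Example 2.** Take $N$ scalar plants with $A_i^2=2$, one frequency with $\xi=0.9$, and packets of $8$ bits. Condition (21) becomes $2(0.1+0.9\cdot4^{-4/N})<1$, which holds exactly for $N\le6$. Seven plants cannot be stabilized, although $\kappa^\star=0.2$ and the mean throughput of $7.2$ bits per slot exceeds the total rate $2N\log_2|A_i|=7$ needed by their links.

### B. With Spatial Diversity

**Proposition 2.** *Deciding (15) is coNP-hard, even for scalar plants, a memoryless channel and finite packet lengths.*

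*Proof.* We reduce from the NP-complete problem of deciding whether a graph has a clique of a given size $q\ge4$ [18]. Create two scalar plants for each edge, all with $A_i=2^{3q}$ and with the other parameters of (1) equal to one. Let $N$ be the number of plants, and put $n_0=q(q-1)$ and $\varepsilon=1/(8qN^2)$. The frequencies are as follows, and all success probabilities not listed are zero.

- Each vertex has a frequency on which the uplinks of its incident edges succeed with probability $15/16$, with length $\varepsilon^{-2}$.
- Frequency U is lossless for all uplinks, with length $qn_0$.
- Frequency D is lossless for all downlinks, with length $\varepsilon^{-2}$.

The instance has polynomial size, and $\theta$ has one entry $\theta_\ell$ per link. Call $-\log_4$ of a factor in (20) its *gain*. Then $\Lambda(\theta)<1$ if and only if some action has total gain above $3q$. We show that (15) holds exactly when there is no $q$-clique.

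If there is a $q$-clique, let $\theta$ be uniform on its $n_0$ uplinks. Frequency U gains at most $q$, each of the $q$ clique vertices gains at most $2$, and all other frequencies gain nothing. Thus $\Lambda(\theta)\ge1$.

Now suppose there is no $q$-clique, and fix $\theta$. If some downlink has $\theta_\ell\ge\varepsilon$, frequency D alone gains at least $1/\varepsilon>3q$. Otherwise, let $n$ be the number of uplinks with $\theta_\ell\ge\varepsilon$. Their total weight is at least $1-2N\varepsilon$. Give U to the heaviest of them. Match as many of the other $n-1$ as possible, say $r$, to distinct incident vertices.

Each matched vertex gains at least $-\log_4(1/16+4^{-1/\varepsilon})\ge2-4\varepsilon$. The total gain is therefore at least

$$(1-2N\varepsilon)\,(2r+qn_0/n).\tag{22}$$

By König's theorem, there are $x$ vertices and $r-x$ uplinks such that each of the $n-1$ uplinks either is among these uplinks or has both endpoints among these vertices. Hence $n-1\le r-x+2e$, where $e\le\binom x2$ is the number of edges spanned by the $x$ vertices. We claim that $2r+qn_0/n>3q$.

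If $r\le1$, then $n\le2$, and the claim follows from $n_0\ge12$.

If $r=q$, then $n-1\le n_0-2$. For $x=q$, this holds because there is no clique. For $x<q$, convexity in $x$ gives $n-1\le\max\{q,1+(q-1)(q-2)\}\le n_0-2$. Thus $n<n_0$, and the claim follows.

In the remaining case, $r=q+j\ge2$ with $j\ne0$, and convexity gives $n\le r(r-1)+1$. The claim is clear if $q-2j\le0$. Otherwise,

$$(q-2j)n-qn_0\le(q-2)j+q-j^2(3q-2+2j)<0.$$

The last inequality holds because $j^2(3q-2+2j)$ is at least $3qj$ for $j\ge1$, and at least $q+2$ for $2-q\le j\le-1$. This proves the claim.

The number $2r+qn_0/n$ is a multiple of $1/n$, so it is at least $3q+1/N$. By the choice of $\varepsilon$, (22) exceeds $3q$. Hence (15) holds. ∎

## VI. Conclusions

We have characterized the mean-square stabilizability of a distributed WNCS with link-dependent channels, for acknowledged transmissions and schedules that do not read packet contents. With real-valued packets, each link can be tested separately, and a priority rule that uses one frequency per slot attains the whole region. With finite packets, jointly designed coding and control, and initial states with all moments, the exact condition couples the plants and is coNP-hard to decide in general. Hidden channel states, schedules that depend on the measurements, and the minimization of the control cost inside the stability region are left for future work.
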